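# Persistent switching in large random gene networks and the number of samples needed to infer them

Claude

*Autonomous unpublished manuscript*

## Abstract

We study random continuous-time switching networks (Glass networks) of $N$ genes, each with a fixed number $K\ge2$ of regulators. Gene states and production rates are sampled without noise along one trajectory from a uniformly random initial condition. All results concern the differential equations themselves, as $N\to\infty$. In the infinite-size limit, a positive fraction of the genes switch forever if $2p(1-p)K>1$, where $p$ is the bias of the truth tables, and none do if $2p(1-p)K<1$. For a fixed observation window, we determine the largest expected fraction of links recoverable at sampling period $\tau\to0$, away from the thresholds $\tau\asymp N^{-1/m}$, $m=1,2,\ldots$. A linear-time algorithm attains this optimum. For unbiased tables and a growing window, $N^{o(1)}$ samples recover a positive fraction of the links if and only if $K\ge3$. For unbiased tables and sufficiently large $K$, they recover the regulators and entire truth tables of all but an expected fraction $\exp(-K^{1/25})+o(1)$ of the genes.

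*Keywords:* Glass network; Genetic network; Inverse problem; Phase transition; Sampling period; Sample complexity

## 1. Introduction

Boolean networks (Kauffman, 1969) and continuous-time switching networks (Glass, 1975) describe gene regulation by the same logical rules. In a Boolean network, all genes are updated at once. In a switching network, the rules drive differential equations and genes change state one at a time.

Derrida and Pomeau (1986) predicted that a random Boolean network with $K$ regulators per gene and bias $p$ is disordered when $2p(1-p)K>1$. Rigorous versions are known for the early dynamics (Lynch, 2002; Seshadhri et al., 2011) and for a stochastic approximation (Chatterjee and Durrett, 2011; Mountford and Valesin, 2013). Random switching networks have been studied through simulations and approximate theories (Mestl et al., 1997; Glass and Hill, 1998). The Boolean criterion need not carry over, because a gene in a switching network can ignore a short pulse from its regulators. Indeed, continuous transfer functions can suppress Boolean disorder (Norrell and Socolar, 2009). We know of no earlier proof that large random switching networks stay active.

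Activity matters for the inverse problem, since a regulator is detected when it changes state. Akutsu et al. (1999) showed that $O(\log N)$ independent random samples identify a Boolean network with fixed $K$, using a search over about $N^K$ regulator sets. Perkins et al. (2004) gave fast algorithms for switching networks, which attribute a change in a production rate to the gene that has just switched. Local changes also speed up learning from random walks (Bshouty et al., 2005) and from Glauber dynamics (Bresler et al., 2014).

The closest work is that of Perkins et al. (2006). Assuming that genes switch in independent random order, they estimated that $O(2^KN\log N)$ samples identify an entire switching network. They asked how the amount of data depends on the sampling period, and whether there is a real trade-off between data and computation.

We address these questions for the true dynamics, measuring success by the fraction of the network recovered, with $K$ fixed and $N\to\infty$. In Section 4, we show that the infinite-size limit has its transition on the Derrida–Pomeau line. For unbiased tables and large $K$, we also show that a typical gene uses every row of its truth table infinitely often. In Section 5, we find the optimal fraction of links recoverable from a fixed window, at all small sampling periods away from a sequence of thresholds. A linear-time algorithm attains it, so additional computation gains nothing there. For unbiased tables, we then show that $N^{o(1)}$ samples recover a positive fraction of the links exactly when $K\ge3$, and nearly the whole network when $K$ is large.

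## 2. Random continuous-time switching networks

Gene $i$ has an expression level $x_i(t)\in[-1,1]$, a state $X_i=\operatorname{sgn}x_i$, regulators $r_i^1,\ldots,r_i^K$, and a function $f_i:\{\pm1\}^K\to\{\pm1\}$. The dynamics is

$$\frac{dx_i}{dt}=f_i(X_{r_i^1},\ldots,X_{r_i^K})-x_i. \tag{1}$$

This is the model of Perkins et al. (2006) after the substitution $x\mapsto2x-1$. The current value of $f_i$ is the *production rate*. A gene *switches* when its state changes, and we take states to be right-continuous. A *link* runs from a regulator to its target. A *row* is an element of $\{\pm1\}^K$.

Fix $K\ge2$ and $0<p<1$. The regulators of each gene form a uniformly random ordered list of $K$ distinct other genes. Each table entry is $+1$ with probability $p$, and each initial value is uniform on $[-1,1]$. All these choices are independent. The case $p=1/2$ is the ensemble analysed by Perkins et al. (2006).

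Put $u=e^t$ and $y_i=ux_i$. Writing functions of time in terms of $u$, Eq. (1) becomes

$$y_i(u)=y_i(1)+\int_1^u f_i(s)\,ds,\qquad |y_i(u)|\le u. \tag{2}$$

We use this time scale in all proofs. If $y(1)$ is uniform on $[-1,1]$ and independent of $(S,S')$, then

$$P(|y(1)+S|\le a)\le a,\qquad P\big(\operatorname{sgn}(y(1)+S)\ne\operatorname{sgn}(y(1)+S')\big)\le\tfrac12E|S-S'|. \tag{3}$$

We need three lemmas, which are proved in Appendix A.

**Lemma 1.** *In a finite network without autoregulation, almost every initial condition has a unique solution for all time. It has finitely many switches in bounded intervals, and no two genes are at the threshold simultaneously.*

Let $I_D(v)$ be the set of genes with a directed path of length at most $D$ to $v$. Let $O_D(A)$ be the set of genes reachable from a set $A$ in at most $D$ steps. Its *boundary* consists of the genes outside it that have a regulator inside it. Define

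$$c_0(v)=1,\qquad c_D(v)=b+|y_v(b)|,\quad\text{where } b=\min_k c_{D-1}(r_v^k).$$

Given a depth $D\ge1$ and a time $U$, call $v$ *settled* if $c_D(v)>U$.

**Lemma 2.**

*(a) The time $c_D(v)$, and $X_v$ before that time, are determined by the regulator lists, functions and initial values of the genes in $I_{D-1}(v)$. Gene $v$ switches at most $K^D$ times before $c_D(v)$.*

*(b) Given any wiring in which the links among $I_D(v)$ form a tree, $P(c_D(v)\le U)\le(eKU/D)^D$.*

*(c) Suppose all boundary genes of $O_D(A)$ are settled. Then changing the initial values or regulators of genes in $A$ leaves $X_v$ unchanged on $[1,U]$ for every $v\notin O_D(A)$, provided both solutions are as in Lemma 1.*

*(d) Let $\mathcal G_i$ be the event that the links among the genes within undirected distance $3D+3$ of $i$ form a tree, and all genes within distance $2D+2$ are settled. For fixed $U$, $\limsup_N P(\mathcal G_i^c)\le\beta_D$, where $\beta_D\to0$ as $D\to\infty$.*

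**Lemma 3.** *Fix a network in which the links among $I_{D+1}(i)$ form a tree, and $m$ disjoint intervals in $[1,U]$ of length at most $\kappa$. The probability that all regulators of $i$ are settled and each interval contains a switch of one of them is at most $C\kappa^m$, where $C=C(K,D,m)$.*

The *limit network* is the infinite rooted tree in which every gene is regulated by its $K$ children, with random functions and initial values as above. To solve it, cut the tree at a large depth and give the leaves constant functions. By Lemma 2, the trajectory of any gene on a bounded interval is almost surely the same for all sufficiently deep cuts. The same lemma shows that, on bounded intervals, the trajectories of a given gene and its regulators in the finite network converge in total variation to those of the root and its regulators.

In the limit network, the trajectories of the root's regulators are independent copies of the root's trajectory. They are also independent of the root's function and initial value.

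## 3. The inverse problem for sampled time series

As in Perkins et al. (2006), a *sample* consists of the $2N$ bits $(X(t),f(t))$. The data are $n$ samples from one trajectory, at times fixed in advance. A *procedure* uses the data to list at most $K$ candidate regulators for each gene. Its *recall* is the expected fraction of the $NK$ true links that it lists. Recall cannot tend to one in this ensemble, since some functions ignore a regulator.

A switch of a regulator is *visible* on a link if the target's production rate changes at that moment. In the limit network, let $W(T)$ count the visible switches on the root's first link during $0\le t\le T$. Put

$$\pi_m(T)=P(W(T)\ge m),\qquad \pi_\infty=P(W(\infty)=\infty).$$

Suppose samples are taken at times $0,\tau,2\tau,\ldots$ up to $T$. Many genes may switch between two samples, so a single coincidence no longer identifies a regulator. We therefore require $m$ coincidences.

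**Coincidence rule.** Let $C_j$ be the set of sampling intervals at whose two ends $X_j$ differs. Define $E_i$ in the same way from $f_i$. Discard any of these sets having more than

$$\Lambda=\min\{\log N,\ (N\tau^m)^{-1/(2m)}\}$$

elements. List $j$ for $i$ if $|C_j\cap E_i|\ge m$. If more than $K$ genes qualify, list none. Finally, read the observed rows of each truth table from the samples.

To implement the rule, sort all $m$-element subsets of the sets $C_j$. Then look up the $m$-element subsets of each $E_i$, reading at most $K+1$ entries for each. For fixed $m$, this takes $O(Nn+N\log^{m+1}N)$ operations. When $N\tau^m\to0$, this is $O(Nn)$, which is linear in the size of the data.

## 4. Dynamical properties of large switching networks

Let $\lambda=2p(1-p)K$, and let $\alpha$ be the probability that the root of the limit network switches infinitely often.

**Theorem 1.** *If $\lambda<1$, or if $K=2$ and $p=1/2$, then $\alpha=0$. If $\lambda>1$, then*

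$$\alpha\ge1-\lambda^{-1/(K-1)}>0\qquad\text{and}\qquad\pi_\infty\ge2p(1-p)\alpha.$$

**Proof.** Let $S$ be the expected number of switches of the root in $[1,U]$. It is finite by Lemma 2(a,b). The production rate changes between any two switches, and each switch of a regulator is visible with probability $2p(1-p)$. Thus $S\le1+\lambda S$. For $\lambda<1$, this bounds $S$ uniformly in $U$.

For $K=2$ and $p=1/2$, we use the stable core of Flyvbjerg (1988). No gene is *forced* at level $0$. A gene is forced at level $d+1$ if its function becomes constant when its regulators forced at level $d$ take their forced values. By Eq. (2), a gene forced at level $d$ has constant state after time $2^d$. The probability $q_d$ of not being forced satisfies

$$q_{d+1}=q_d(1-q_d)+\tfrac78q_d^2=q_d-q_d^2/8.$$

Hence $q_d\to0$ and $\alpha=0$.

Now let $\lambda>1$. The idea is that rare, late switches would multiply in a network that had become too quiet. Let $\mathcal E(a,b)$ be the event that a gene has constant state on $(a,b)$ and has the opposite state at all sufficiently large times. Fix $a_0\ge1$, and let $w$ be the probability that a gene never switches after $a_0$.

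Take $a\ge a_0$ and $b>2a$. Suppose one regulator satisfies $\mathcal E(a,b)$ and the others never switch after $a_0$. The $K$ ways in which this can happen are disjoint. With conditional probability $2p(1-p)$, the root's production rate then has some value $\sigma$ on $(a,b)$ and is eventually $-\sigma$. In that case Eq. (2) gives

$$\sigma y(u)\ge\min(u-2a,\ 2b-2a-u)\qquad(u\ge a).$$

Consequently,

$$P(\mathcal E(2a,2b-2a))\ge\lambda w^{K-1}P(\mathcal E(a,b)). \tag{4}$$

Each application of Eq. (4) lowers the ratio $b/a$ by exactly one.

To start the recursion, consider a gene at depth $k$ with $f\equiv-1$ and $y(1)\ge1/2$. Suppose each subsequent gene on its path to the root copies its predecessor and has $y(1)>0$. This event has probability at least $c^{k+1}$ for some $c=c(K,p)>0$. Every gene on the path switches exactly once. The first does so at time at least $3/2$, and a switch at time $s$ produces the next at time at least $2s-1$. Thus $P(\mathcal E(a_0,2^{k-1}))\ge c^{k+1}$ for large $k$. Iterating Eq. (4),

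$$1\ge(\lambda w^{K-1})^{\lfloor2^{k-1}/a_0\rfloor-2}\,c^{k+1}.$$

Letting $k\to\infty$ shows that $\lambda w^{K-1}\le1$. Since $w\to1-\alpha$ as $a_0\to\infty$, the bound on $\alpha$ follows.

Finally, if the first regulator switches infinitely often, some combination of states of the other regulators occurs at infinitely many of these switches. The two corresponding table entries differ with probability $2p(1-p)$. ∎

Learning a whole truth table requires more than persistent activity. Perkins et al. (2006) modelled the regulators of a gene as a random walk that covers the $K$-dimensional hypercube. The next theorem shows that the deterministic trajectory does cover it.

**Theorem 2.** *Let $p=1/2$. There is a constant $K_0$ such that the following holds in the limit network for every $K\ge K_0$. With probability at least $1-\exp(-K^{1/25})$, the states of the root's regulators traverse every edge of the hypercube infinitely often, and every link into the root has infinitely many visible switches.*

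**Proof.** We show that if few genes have been close to the threshold so far, then each gene keeps meeting new rows. The random entries in those rows in turn keep it away from the threshold.

*Step 1: notation and standard inequalities.* Let $A(u)$ be the row presented to the root at time $u$, and let $L_a(u)$ be the time spent in row $a$ during $[1,u]$. Then

$$y(u)=y(1)+\sum_a f(a)L_a(u),$$

where the $f(a)$ are independent fair signs, independent of $A$. Put $d(r,s)=P(X(r)\ne X(s))$. This is a pseudometric, $d(r,s)\le|r-s|/2$ by Eq. (3), and

$$P(A(r)=A(s))=(1-d(r,s))^K.$$

Set $\eta=1/25$, $M=\lceil K^{0.1}\rceil$, and

$$\varepsilon=e^{-K^{0.05}},\qquad B=e^{K^{0.6}},\qquad\delta=e^{-K^{0.8}},\qquad\theta=e^{-K^{0.9}}.$$

All estimates below hold for sufficiently large $K$, uniformly in the times involved. Norms are Euclidean.

We use two facts about sums $Z=\sum_af(a)c_a$. The Paley–Zygmund inequality, with $EZ^4\le3\|c\|^4$, gives

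$$P(Z\ge\|c\|/2)=P(Z\le-\|c\|/2)\ge3/32. \tag{5}$$

If $Z'$ has coefficients $c'_a\ge c_a\ge0$, the contraction principle gives $P(|Z|>x)\le2P(|Z'|>x)$ for $x\ge0$ (Ledoux and Talagrand, 1991, Theorem 4.4). By symmetry,

$$P(Z'>x)\ge\tfrac12P(Z>x)\qquad\text{for all real }x. \tag{6}$$

Define $R(u)=\exp E\ln\|L(u)\|$, with $R(1)=0$, and let $R_+=\max(1,R)$. The function $R$ is continuous and strictly increasing, and $2^{-K/2}(u-1)\le R(u)\le u$.

Ignoring one regulator merges the rows in pairs, which multiplies $\|L(u)\|^2$ by a factor between one and two. Replacing one regulator's trajectory therefore changes $\ln\|L(u)\|$ by at most one. A function of $K$ independent variables with this property deviates from its mean by more than $x$ with probability at most $2e^{-2x^2/K}$ (McDiarmid, 1989). Hence

$$P\big(R(u)/B\le\|L(u)\|\le BR(u)\big)\ge1-2e^{-2K^{0.2}}. \tag{7}$$

Call $U$ *good* if

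$$P(|y(u)|\le\delta u)\le\varepsilon\qquad\text{for all }u\in[1,U]. \tag{8}$$

By Eq. (3), $\varepsilon/\delta$ is good. In Steps 2–5 we assume that $U\ge\varepsilon/\delta$ is good, and show that $(1+\delta)U$ is good.

*Step 2: a lower bound on $R$.* Let $4\le u\le U$ and $s\in[u/4,u/2]$. By Eq. (8), with probability at least $1-K\varepsilon$ no regulator switches during $[s,s+\delta s]$, and then $L_{A(s)}(u)\ge\delta u/4$. By Markov's inequality, with probability at least $1/2$ this holds for at least half of these times $s$. On that event,

$$\|L(u)\|^2=\int_1^uL_{A(s)}(u)\,ds\ge\delta u^2/32.$$

Together with Eq. (7), this gives

$$R(u)\ge\sqrt\delta\,u/(6B). \tag{9}$$

*Step 3: old and new rows.* Call two sets of times *separated* if $d\ge\eta/4$ for every pair with one time in each set. Suppose $r\le s\le u\le U$, and either $r=1$ or $[1,r]$ is separated from $[s,u]$. Let $H=H(r)=\{a:L_a(r)>\theta r\}$, which is empty when $r=1$. Then

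$$\sum_{a\notin H}L_a(r)^2\le\theta r^2. \tag{10}$$

Moreover,

$$E\sum_{a\in H}(L_a(u)-L_a(s))\le\frac1{\theta r}\int_1^r\!\int_s^uP(A(r')=A(s'))\,ds'\,dr'\le\frac{ue^{-\eta K/4}}\theta\le\theta^2u.$$

So, with probability at least $1-\theta$,

$$\sum_{a\in H}(L_a(u)-L_a(s))\le\theta u. \tag{11}$$

We claim the following.

(i) $d(r,u)\ge d(r,s)/2-6\varepsilon$.

(ii) If $R(u)\ge B^4R_+(s)$, then $d(r,u)\ge2\eta$.

(iii) If $s\le\theta u$, then $|E[X(r)X(u)]|\le8\varepsilon$.

Write $y=g+h$, where $g=y(1)+\sum_{a\in H}f(a)L_a$. Given $A$, the processes $g$ and $h$ are independent, and $h$ is symmetric. By Eq. (10) and Chebyshev's inequality, $P(|h(r)|>\delta r)\le\theta/\delta^2\le\varepsilon$. With Eq. (8), it follows that $X(r)=\operatorname{sgn}g(r)$ except with probability $2\varepsilon$. By Eqs. (8) and (11), $X(u)=\operatorname{sgn}(g(s)+h(u))$ except with probability $2\varepsilon$. Thus, for $w\in\{s,u\}$, the quantity

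$$P_w=P\big(\operatorname{sgn}g(r)\ne\operatorname{sgn}(g(s)+h(w))\big)$$

is within $4\varepsilon$ of $d(r,w)$.

The coefficients of $h$ are nondecreasing in time. Conditioning on $A$ and $g$ and applying Eq. (6), we get $P_u\ge P_s/2$. This proves (i).

Under the hypothesis of (ii), Eqs. (7), (9) and (11) and Chebyshev's inequality show that, with probability at least $1-4\varepsilon$,

$$|g(s)|\le1+B^2R(s)\le\frac{2R(u)}{B^2},\qquad \big\|L(u)|_{H^c}\big\|\ge\frac{R(u)}B-BR(s)-\theta u\ge\frac{R(u)}{2B}.$$

Given $A$ and $g$ satisfying these bounds, Eq. (5) gives probability at least $3/32$ that $h(u)$ has sign opposite to $g(r)$ and magnitude greater than $|g(s)|$. Hence $d(r,u)\ge3/32-5\varepsilon\ge2\eta$.

Under the hypothesis of (iii), Eq. (11) gives $|g(u)|\le s+\theta u\le\delta u$. Thus $X(u)=\operatorname{sgn}h(u)$ except with probability $2\varepsilon$. Since $E[\operatorname{sgn}g(r)\operatorname{sgn}h(u)]=0$, (iii) follows.

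*Step 4: distant times are separated.* Let $\Delta(r,u)=\min_{1\le r'\le r}d(r',u)$. Define $t_0=1$ and

$$t_{k+1}=\inf\{u\ge t_k:\Delta(t_k,u)\ge\eta\},$$

allowing the value $\infty$. Consecutive finite terms differ by at least $2\eta$.

First, *if $t_{k+1}\le U$, then $[1,t_k]$ is separated from $[t_{k+1},U]$.* Otherwise, let $u\le U$ be the first time after $t_{k+1}$ with $\Delta(t_k,u)=\eta/4$. Choose $r\le t_k$ with $d(r,u)=\eta/4$. The intervals $[1,r]$ and $[t_{k+1},u]$ are separated, so (i) gives $d(r,u)\ge\eta/2-6\varepsilon$, a contradiction.

Second, *if $u\le U$ and $R(u)\ge B^4R_+(t_k)$, then $t_{k+1}\le u$.* For $k=0$, apply (ii) with $r=s=1$. For $k\ge1$, the first statement and (ii), with $s=t_k$, give $\Delta(t_{k-1},u)\ge2\eta$. Every $r\in[t_{k-1},t_k]$ has $\Delta(t_{k-1},r)\le\eta$. The triangle inequality therefore gives $\Delta(t_k,u)\ge\eta$.

Together these statements imply that

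$$s\le U\ \text{ and }\ R(s)\ge B^8R_+(r)\quad\Longrightarrow\quad[1,r]\text{ is separated from }[s,U]. \tag{12}$$

Indeed, choose $k$ with $t_k\le r<t_{k+1}$. The second statement gives first $R(t_{k+1})\le B^4R_+(r)$ and then $t_{k+2}\le s$. The first statement now applies with index $k+1$.

*Step 5: every $U$ is good.* Choose $u_0<\cdots<u_{2M}=U$ with $R(u_{k+1})=B^8R(u_k)$. Since $B^{16M}=e^{O(K^{0.7})}$, Eq. (9) gives

$$R(u_0)\ge\delta^{2/3}U\ge1.$$

By Eq. (12), each $[1,u_k]$ is separated from $[u_{k+1},U]$. For $k<2M$, put

$$G_k=H(u_0)\cup\cdots\cup H(u_k),\qquad\nu_k=\big\|L(U)|_{G_k}\big\|.$$

Apply Eqs. (7), (10) and (11) at these times. With probability $1-o(\varepsilon)$, for all $k<2M$,

$$\frac{R(u_k)}{2B}\le\|L(u_k)\|-\sqrt\theta\,U\le\nu_k\le\|L(u_{k+1})\|+2M\theta U\le2BR(u_{k+1}).$$

Condition on a path $A$ satisfying these inequalities. Then $\nu_0\ge3\delta U$ and $\nu_{k+2}\ge B^5\nu_k$. Let

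$$Z_k=\sum_{a\in G_k}f(a)L_a(U),\qquad Q_k=\sup_xP(|Z_k-x|\le\nu_0).$$

The increment $Z_{k+2}-Z_k$ is independent of $Z_k$, and its coefficients have norm at least $B^4\nu_k$. By Eq. (5), it lies in any given interval of length $2(B+1)\nu_k$ with probability at most $29/32$. If $|Z_{k+2}-x|\le\nu_0$, then either $|Z_k|>B\nu_k$ or the increment lies within $(B+1)\nu_k$ of $x$. Using Chebyshev's inequality in the first case and conditioning on the increment in the second,

$$Q_{k+2}\le\tfrac{29}{32}Q_k+B^{-2}.$$

Hence $Q_{2M-2}\le(29/32)^{M-1}+11B^{-2}=o(\varepsilon)$.

The remaining terms of $y(U)$ are conditionally independent of $Z_{2M-2}$. Averaging over $A$, we obtain $P(|y(U)|\le3\delta U)\le\varepsilon$. Since $y$ moves at unit speed, $(1+\delta)U$ is good. By induction, every $U$ is good.

*Step 6: recurrence.* Equation (12) and (iii) now give

$$\limsup_{u\to\infty}|E[X(r)X(u)]|\le8\varepsilon\qquad\text{for every }r.$$

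Take any deterministic sequence $s_n\to\infty$. Along a subsequence, $X(s_n)$ converges weakly in $L^2$ to a variable $\mu$ with $|\mu|\le1$. We have $|E[\mu X(r)]|\le8\varepsilon$ for every $r$. Taking $r=s_n$ gives $E\mu^2\le8\varepsilon$, so $P(|\mu|=1)\le8\varepsilon$.

For $\ell$ independent copies of $X$, the indicator that their states at time $s_n$ are $(a_1,\ldots,a_\ell)$ converges weakly to $\prod_j(1+a_j\mu_j)/2$. This limit must vanish almost everywhere on the event that the combination occurs only finitely often. So, except with probability $8\ell\varepsilon$, every combination occurs at infinitely many $s_n$.

Taking $\ell=1$ shows that a regulator switches infinitely often, except with probability $8\varepsilon$. Condition on its trajectory, let $s_n$ be its switching times, and apply the same statement to the other $K-1$ regulators. Summing over the $K$ directions, every edge of the hypercube is traversed infinitely often except with probability $8K^2\varepsilon$. The root's function depends on all its arguments except with probability $K2^{-2^{K-1}}$. For large $K$, the sum of these bounds is less than $\exp(-K^{1/25})$. ∎

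## 5. The amount of data needed as a function of the sampling period

We first keep the observation window fixed.

**Theorem 3.** *Fix $K\ge2$, $0<p<1$, $T>0$ and an integer $m\ge1$, and let $N\to\infty$.*

*(a) Suppose $N\tau^m\to0$. For any given gene, with probability tending to one, the coincidence rule lists exactly the regulators with at least $m$ visible switches in $[0,T]$, and every row that the gene uses during $[0,T]$ is sampled. The recall tends to $\pi_m(T)$, and the expected number of false links is $o(N)$.*

*(b) Suppose $n^{m-1}=o(N)$. For any $n$ sampling times in $[0,T]$, every procedure has recall at most $\pi_m(T)+o(1)$, whatever its running time.*

In particular, the optimal recall tends to $\pi_1(T)$ when $\tau\ll1/N$. For $m\ge2$, it tends to $\pi_m(T)$ throughout the range

$$N^{-1/(m-1)}\ll\tau\ll N^{-1/m}.$$

In both parts of the proof we put $U=e^T$, fix $D$ and a gene $i$, let $N\to\infty$, and then let $D\to\infty$.

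**Proof of (a).** Let $A$ be the union of $I_D(r)$ over the regulators $r$ of $i$, and let $F=O_D(A)$. On $\mathcal G_i$, all genes in $F$ and its boundary are settled.

First consider candidates outside $F$. Condition on the network and the initial values outside $A$. This determines whether the neighbourhood in $\mathcal G_i$ is a tree and whether the boundary of $F$ is settled. If both hold, Lemma 2(c) shows that the sets $C_j$, $j\notin F$, are almost surely fixed. Those not discarded have at most $N\Lambda^m$ subsets of size $m$ in total. Sampling intervals have length at most $U\tau$ on the $u$ scale. The event in Lemma 3 depends only on the initial values in $A$, so

$$P(\mathcal G_i\text{ holds and some }j\notin F\text{ qualifies for }i)\le CN\Lambda^m(U\tau)^m\to0.$$

Now consider candidates in $F$. On $\mathcal G_i$, their states are determined by the neighbourhood of radius $3D+3$. For each isomorphism type of this neighbourhood, their joint law does not depend on $N$. They have finitely many switching times in $[1,U]$, which are almost surely distinct from each other and from $U$. The neighbourhood has bounded expected size, so finitely many types account for all but an arbitrarily small probability.

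Since $\tau\to0$ and $\Lambda\to\infty$, the following statements therefore hold except with probability $\beta_D+o(1)$:

- no sampling interval contains two of these switches;
- none of them falls after the last sample;
- neither $E_i$ nor any $C_j$ with $j\in F$ is discarded.

In that case, for $j\in F$, the number $|C_j\cap E_i|$ counts the visible switches if $j$ regulates $i$, and is zero otherwise. Every row used by $i$ is also sampled. Convergence to the limit network gives the recall. The bound on false links follows because each list has at most $K$ entries. ∎

**Proof of (b).** We show that a regulator with fewer than $m$ visible switches can be exchanged for another gene without changing the data of any gene.

Let $J=r_i^1$, and now let $F=O_D(\{i\})$. This set does not depend on $J$. Let $\omega$ denote all random choices except $J$ and the initial values in $F$, including any randomness used by the procedure. Given $\omega$, the gene $J$ is uniform on $N-K$ possibilities.

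Call a gene $j$ *external* if $I_D(j)\cap F=\varnothing$ and $j$ is settled. This property, and the state of an external gene on $[1,U]$, are determined by $\omega$. Let $\Omega$ be the event that:

- each gene of $F\setminus\{i\}$ has exactly one regulator in $F$, and its other regulators are external;
- the regulators $r_i^2,\ldots,r_i^K$ are external.

This event depends only on $\omega$. On $\mathcal G_i$, the tree structure ensures that $\Omega$ holds and that $J$ is external.

Choose $\kappa$ such that $n\kappa\to0$ and $\kappa^{-(m-1)}=o(N)$. Divide $(1,U]$ into $O(1/\kappa)$ cells $(a,b]$ of length at most $\kappa$, with all sampling times among the endpoints.

On $\Omega$, each external possibility $j$ for $J$ determines the production rate $f^j(u)$ that $i$ would have if $J=j$. Call $j$ *quiet* if $f^j$ has at most $m-1$ jumps other than at switches of $r_i^2,\ldots,r_i^K$. Classify the quiet genes by three items:

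- the initial value of $f^j$;
- the set of switches of $r_i^2,\ldots,r_i^K$ at which it jumps;
- the cells containing its remaining jumps, with multiplicity.

By Lemma 2(a), the second item has a bounded number of values. The number of classes is therefore at most some deterministic $\Gamma=O(\kappa^{-(m-1)})=o(N)$. Two production rates in the same class agree at every sampling time and differ on a set of measure at most $m\kappa$.

Let $\mathcal Q$ be the event that $\Omega$ holds and $J$ is quiet. On $\mathcal Q$, choose $J'$ uniformly from the class of $J$, and form a second network by replacing $J$ with $J'$ as the first regulator of $i$. Primes refer to this network.

Condition on $\omega$, $J$ and $J'$. The initial values in $F$ remain independent and uniform. By Eqs. (2) and (3),

$$P(X_i(u)\ne X_i'(u))\le m\kappa\qquad(u\le U).$$

Let $v\in F\setminus\{i\}$, and let $r$ be its regulator in $F$. In both networks, the inputs of $v$ depend only on the conditioned data and the initial values along the path from $i$ to $r$. They are thus independent of $y_v(1)$, and Eq. (3) gives

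$$P(X_v(u)\ne X_v'(u))\le\int_1^uP(X_r(s)\ne X_r'(s))\,ds.$$

By induction along the path, this is at most $m\kappa e^U$. Since $E|F|$ is bounded, the probability that $\mathcal Q$ holds and some sampled state in $F$ differs is $O(n\kappa)=o(1)$.

On $\mathcal G_i$, all states outside $F$ agree by Lemma 2(c). The sampled production rates of $i$ agree by construction. Those of the other genes are unchanged functions of the sampled states. Hence

$$P(\mathcal G_i\cap\mathcal Q\text{ holds and the two data sets differ})=o(1).$$

Given $\omega$, $J'$ and all initial values, the second data set is fixed, while on $\mathcal Q$ the gene $J$ is uniform on the class of $J'$. The procedure lists at most $K$ genes for $i$. Summing over classes $\mathcal C$, the probability that $\mathcal Q$ holds and $J$ is listed from the second data set is at most

$$E\sum_{\mathcal C}\frac{|\mathcal C|}{N-K}\cdot\frac K{|\mathcal C|}\le\frac{K\Gamma}{N-K}=o(1).$$

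If $\mathcal G_i$ holds and the link has fewer than $m$ visible switches, then $\mathcal Q$ holds. So the probability that the link is listed and has fewer than $m$ visible switches is at most $\beta_D+o(1)$. The same bound holds for every link, which proves (b). ∎

Since $\pi_m(T)\to0$ as $m\to\infty$, any fixed positive recall from a fixed window requires polynomially many samples. The dynamics decides whether a longer window removes this requirement.

**Theorem 4.** *Let $p=1/2$, fix $K$, and let $N\to\infty$.*

*(a) If $K\ge3$, there are choices of $T$, $\tau$ and $m$, depending on $N$, for which the coincidence rule uses $N^{o(1)}$ samples and $N^{1+o(1)}$ operations, lists $o(N)$ false links in expectation, and has recall at least*

$$\tfrac12\big(1-(2/K)^{1/(K-1)}\big)-o(1).$$

*(b) If $K\ge K_0$, these choices can be made so that the rule finds all regulators and the entire truth table of an expected fraction at least $1-\exp(-K^{1/25})-o(1)$ of the genes.*

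*(c) If $K=2$, then for every $\rho>0$ there is $\gamma>0$ such that, for large $N$, no procedure attains recall $\rho$ from at most $N^\gamma$ samples. This holds for any sampling times fixed in advance, however late.*

**Proof.** For each $m$, choose $T_m$ with $\pi_m(T_m)\ge\pi_\infty-1/m$, and take $\tau=N^{-2/m}$. Theorem 3(a) applies with at most $T_mN^{2/m}+1$ samples. Let $m$ tend to infinity sufficiently slowly with $N$. Theorem 1 then gives (a).

For (b), use Theorem 2 to enlarge $T_m$. We can ensure that, with probability at least $1-\exp(-K^{1/25})-1/m$, the root uses every row and has at least $m$ visible switches on each link before $T_m$. The same argument then applies.

For (c), call the sequence of sampled pairs $(X_j,f_j)$ the *record* of gene $j$. Consider the regulator on a given link. With probability at least $1-3q_d-o(1)$, it and its own two regulators are forced at level $d$, in the sense of the proof of Theorem 1. Its state and production rate are then constant after time $2^d$, whatever the rest of the network does. Lemma 2(a,d) bounds their number of earlier changes with probability arbitrarily close to one. Thus there is a constant $b\ge1$ such that, for large $N$, its record changes more than $b$ times with probability at most $\rho/2$.

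There are at most $4(4n)^b$ records with at most $b$ changes. Taking $\gamma=1/(4b)$ makes this $O(N^{1/4})$. Hence only $O(N^{3/4})$ genes have such a record that is shared by at most $\sqrt N$ genes. Out-degrees have bounded second moment, so by the Cauchy–Schwarz inequality these genes are the regulators on $o(N)$ links in expectation.

Finally, suppose more than $\sqrt N$ genes share the record of $j$. Exchanging the labels of two such genes, neither equal to $i$, preserves both the data and the distribution of the model. Given the data, $j$ therefore regulates $i$ with probability at most $2/(\sqrt N-1)$. Such candidates contribute $o(N)$ correct links in expectation. The recall is thus at most $\rho/2+o(1)$. ∎

## 6. Discussion

Recording every switch uses a number of samples at least proportional to $N$, but most of that resolution is unnecessary. Locating $m$ visible switches to precision $\tau$ distinguishes among roughly $\tau^{-m}$ candidate regulators. Theorem 3 shows that this count gives the correct threshold for the deterministic dynamics, even for procedures that use the records of all downstream genes. Above the Derrida–Pomeau line, a positive fraction of the links have infinitely many visible switches, so a longer window can replace finer sampling.

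The trade-off proposed by Perkins et al. (2006) was that fast inference of switching networks comes at the price of superlinear amounts of data. For recovery of a fixed fraction of a random network, this price need not be paid. With unbiased tables and large $K$, linear-time inference recovers nearly all genes from fewer samples than any positive power of $N$. This does not contradict their estimate, which counts every switch and concerns the entire network.

Our results have several limits. The samples are noise-free and include production rates. Theorems 1 and 2 take $N\to\infty$ before $t\to\infty$, so a finite network may still reach a fixed point eventually. The constant $K_0$ given by the proof is very large, and on the critical line we have treated only $K=2$, $p=1/2$. Theorem 4 gives no rate for the exponent $o(1)$. It remains open whether $O(\log N)$ samples at a constant period suffice, and whether, for every $K\ge3$, every gene outside the stable core switches forever.

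## Appendix A. Proofs of Lemmas 1–3

**Proof of Lemma 1.** Construct the solution one switch at a time, as usual (Edwards, 2000). If only gene $j$ is at the threshold, its velocity does not depend on its own state. The solution then continues uniquely, both forwards and backwards. The construction can therefore fail, through a tie or an accumulation of switches, only at a time when two coordinates vanish.

Between switches, $z_i=u-f_i(u)y_i(u)$ is constant. When $j$ switches we have $u=z_j$, and each gene whose production rate reverses undergoes the change $z_i\mapsto2z_j-z_i$. This is a linear involution of the vector $z$. So, wherever it is defined, the map $y(1)\mapsto y(u)$ is injective and piecewise affine with determinant $\pm1$. It therefore preserves volume.

We finish with an argument of the type used by Aizenman (1978). Take a time grid of spacing $\kappa$ starting at $1$. If the construction first fails in $(1,U]$, then at the preceding grid time two coordinates have magnitude at most $\kappa$. For each grid time, the corresponding initial conditions have volume $O(\kappa^2)$. There are $O(1/\kappa)$ grid times, and we let $\kappa\to0$. ∎

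**Proof of Lemma 2.** (a) By induction, the stated data determine $b$ and the regulators' states before $b$. They therefore determine $y_v$ up to $b$. Since $y_v$ has unit speed, its sign cannot change for a further time $|y_v(b)|$. Before $c_D(v)$, gene $v$ switches at most once more than its regulators do in total before $b$. This gives at most $1+K+\cdots+K^{D-1}\le K^D$ switches.

(b) On a tree, $y_v(1)$ is independent of $b$ and of $y_v(b)-y_v(1)$. Given these, $y_v(b)$ has density at most $1/2$. For $\zeta>0$, it follows that

$$Ee^{-\zeta c_D(v)}\le\frac1\zeta Ee^{-\zeta b}\le\frac1\zeta\sum_kEe^{-\zeta c_{D-1}(r_v^k)}\le(K/\zeta)^D.$$

Apply Markov's inequality with $\zeta=D/U$.

(c) Links into $A$ affect neither $O_D(A)$ nor its boundary. Each boundary gene $v$ has $I_D(v)\cap A=\varnothing$, so by (a) its state on $[1,U]$ is unchanged. The remaining genes outside $O_D(A)$ are regulated only by each other and by boundary genes. Their trajectories agree by induction over the switches.

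(d) The expected number of self-avoiding undirected paths of length $\ell$ from $i$ is at most $(2K)^\ell$. The same counting shows that a neighbourhood of fixed radius contains a cycle with probability $O(1/N)$. By (b), we may take

$$\beta_D=(2K)^{2D+3}(eKU/D)^D.\qquad∎$$

**Proof of Lemma 3.** We claim that, on a tree, the switching times of $v$ before $c_d(v)$ are the values of affine forms in the initial values of $I_{d-1}(v)$ whose linear parts are linearly independent. The forms come from a finite list depending only on $K$ and $d$.

For $d=0$ there are no such times. For the induction step, the regulators' subtrees involve disjoint variables. The forms for all their relevant switching times are therefore jointly independent, and none involves $y_v(1)$.

Let $s_1<s_2<\cdots$ be the switching times of $v$ before $c_d(v)$. They all precede the time $b$ in the definition of $c_d(v)$. By Eq. (2), $s_1$ is an affine form, with bounded integer coefficients, in $y_v(1)$ and the earlier regulator switching times. The coefficient of $y_v(1)$ is $\pm1$.

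Between $s_{\ell-1}$ and $s_\ell$, the production rate reverses an odd number of times, say at $\varphi_1<\cdots<\varphi_q$. Its integral over this interval is zero, so

$$s_{\ell-1}+s_\ell=2(\varphi_1-\varphi_2+\cdots+\varphi_q).$$

For different $\ell$, the right-hand sides use disjoint, nonempty sets of regulator switching times. Hence $s_1,\ s_1+s_2,\ s_2+s_3,\ldots$ have independent linear parts, and so do $s_1,s_2,\ldots$. Lemma 2(a) bounds the number of terms, so only finitely many forms arise. This proves the claim.

On the event in the lemma, one of a bounded number of $m$-tuples of independent forms takes its values in the prescribed intervals. Each such tuple has a bounded joint density, because it is an affine image of rank $m$ of a uniform point in a cube. A union bound completes the proof. ∎
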